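# What Bayesian Networks Imply under Uncertainty: Equality Constraints and d-Separation when Missing Values Hide Arbitrary States

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the equality constraints that a discrete Bayesian network with latent variables imposes on data with missing values. A missing value is read as "no information". It may conceal any of finitely many states, whose number is not bounded in advance, and it is governed by the same graph as the data. Any set of variables may be declared complete. A recursive factorization is shown to capture all polynomial equality constraints, which extends Evans's theorem for complete data. If no variable is declared complete, the constraints amount exactly to d-separation, read in Link's semantics of conditional independence under uncertainty. In that case, every distribution that obeys d-separation becomes exactly realizable once enough entries are deleted completely at random. We give an explicit sufficient retention rate, and show that on a family of paths the rate must be exponentially small.

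## 1 Introduction

**Background.** A Bayesian network can be learned or refuted only through the constraints it places on data. When all variables are recorded, these are the conditional independence (CI) statements given by d-separation (Pearl 1988). With latent variables, d-separation is no longer the whole story. There are further equations, known as Verma constraints (Robins 1986; Verma and Pearl 1990), and there are inequalities (Bell 1964; Pearl 1995). Tian and Pearl (2002) gave a procedure that generates such equations, and it led to the nested Markov model (Richardson et al. 2023). Evans (2018) proved that, for discrete data and unrestricted latent state spaces, this model captures all equality constraints. His theorem assumes that each variable is either always recorded or never recorded.

**Motivation.** Many variables are recorded only some of the time. For such data, Link (2013) proposed *CI statements under uncertainty*, which demand independence only when no value in the condition is missing. He showed that some graph separation axioms fail for these statements. He left open how they relate to d-separation in latent projections, how they bear on learning, and what happens when some variables are never missing. For saturated statements, the last question is treated by Koehler and Link (2014).

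Several sound constraints for missing data are known. Dai et al. (2024) use the same kind of statement for structure learning, and show that it follows from d-separation when each variable causes its own missingness. For graphs with separate missingness indicators, Mohan and Pearl (2014) give a sufficient criterion for testability. Nabi and Bhattacharya (2023) extend it, and list the equality constraints induced by latent variables as an open problem. We ask for completeness: under the "no information" reading of a missing value, what does a network imply altogether?

**Contributions.** All results concern finite domains. They assume that one graph governs both values and missingness, and that the number of states behind a missing value is unrestricted.

Our first contribution characterizes all equality constraints, for every graph and every set of complete variables (Theorem 5). The positive distributions that satisfy them form a manifold with explicit parameters. Evans's theorem is the case in which every non-latent variable is complete, and our proof does not rely on it.

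The other contributions assume that no variable is declared complete. The second shows that all Verma constraints then disappear. A distribution, positive or not, satisfies all equality constraints if and only if it satisfies the d-separation statements under uncertainty (Theorem 7).

The third shows that inequalities disappear as well when enough data are missing. A distribution satisfies the d-separation statements if and only if some independent deletion of its entries, retaining each with positive probability, yields a distribution of the network (Theorem 8). Two graphs therefore have the same equality constraints, and the same models up to such deletion, exactly when they have the same observable d-separations (Corollary 9).

The fourth shows that our exponentially small retention rate has the right order on a family of paths (Theorem 10).

**Organization.** Section 2 defines the model. Section 3 contains the algebraic characterization, and Section 4 relates it to conditional independence. Sections 5 and 6 treat realizability after deletion and the rate it requires. Section 7 concludes.

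## 2 Bayesian Networks and Uncertainty

Let $V$ be a finite set of random variables. Each $v\in V$ has a finite set $val(v)$ of *proper values*. A set $C\subseteq V$ of variables, each with at least two proper values, is declared *complete*. We put $dom(v)=val(v)$ for $v\in C$, and $dom(v)=val(v)\cup\{\mu\}$ otherwise, where the marker $\mu$ denotes a missing value. A variable without proper values is always missing and is called *latent*. The others form the set $O$ of *observable* variables. We write $XY$ for $X\cup Y$.

A *record* is an element of $\prod_v dom(v)$. A *distribution* $Q$ is a probability distribution on records, and it is *positive* if every record has positive probability. Latent variables are constant, so $Q$ may be viewed as a distribution over $O$.

A *cell* $x_S$ assigns proper values to a set $S\subseteq O$. Its marginal probability is written $Q(x_S)$. The indicator of $v=\mu$ is one minus the indicators of the proper values of $v$. Hence $Q$ is a linear function of its cell probabilities.

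Following Link (2013), $Q$ *satisfies* $I(Y,Z\mid X)$, for disjoint sets $X,Y,Z$, if

$$Q(x,y,z)\,Q(x)=Q(x,y)\,Q(x,z)\tag{1}$$

for every cell $x$ over $X$ and all assignments $y,z$ to $Y,Z$, markers allowed.

Let $G$ be a directed acyclic graph (DAG) on $V$. We identify $V$ with $\{1,\dots,|V|\}$ in a topological order. The parents of $S$ are $pa(S)$, and its ancestors, including $S$, are $an(S)$. By Lauritzen et al. (1990), $X$ *d-separates* $Y$ from $Z$ exactly when it separates them in the moral graph of $an(XYZ)$. Every Bayesian network on $G$ then makes $Y$ and $Z$ independent given $X$.

Let $\mathcal I(G)$ be the set of distributions that satisfy $I(Y,Z\mid X)$ for all d-separations of $G$. Only d-separations within $O$ matter, because a statement with a latent variable in its condition is vacuous.

A *masked network* on $G$ gives each $v$ a finite set of *hidden states*, empty for $v\in C$. The *states* of $v$ are its proper values and its hidden states. They are drawn according to kernels $p_v(s_v\mid s_{pa(v)})$, and the record is obtained by replacing every hidden state with $\mu$. The distributions that arise form the model $\mathcal M(G,C)$. An *equality constraint* of a model is a real polynomial in the record probabilities that vanishes on it.

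Masked networks cover deletion of a value with a probability that depends on the value and its parents, by using hidden copies of the proper values. They also cover values that are never recorded, and different reasons for a value not to exist. The children of $v$ may react to these distinctions.

**Lemma 1** $\mathcal M(G,C)\subseteq\mathcal I(G)$.

**Proof** Conditioning on a cell over $X$ fixes the states of $X$. The records of $Y$ and $Z$ are functions of their states. ∎

This is essentially the soundness argument of Dai et al. (2024).

As a running example, a first dose $\mathsf a$ affects a biomarker $\mathsf b$, which guides a second dose $\mathsf c$, which affects an outcome $\mathsf d$. Latent health $\mathsf u$ affects both $\mathsf b$ and $\mathsf d$. Each observable variable has two proper values. The only nontrivial observable d-separation gives $I(\mathsf a,\mathsf c\mid\mathsf b)$. Positive complete data also obey the Verma constraint

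$$\sum_{x_{\mathsf b}}Q(x_{\mathsf b}\mid x_{\mathsf a})\,Q(x_{\mathsf d}\mid x_{\mathsf a},x_{\mathsf b},x_{\mathsf c})\quad\text{does not depend on }x_{\mathsf a}.\tag{2}$$

## 3 Algebraic Characterization

We adapt the two operations of Tian and Pearl (2002), splitting into components and summing out a childless variable. Two changes are needed. A variable outside $C$ may be treated as observed in one place and as latent in another, and only complete variables may be summed out.

**Pieces.** A *piece* is a pair $\rho=(D,A)$ of disjoint sets $D\subseteq O$ and $A\subseteq V-C$ such that

- every node of $A$ has a child in $DA$, and
- the *boundary* $T=pa(DA)-DA$ is contained in $O$.

A *cell of* $\rho$ is a cell over $DT$. A *sink* of $\rho$ is a node of $D$ without a child in $DA$. For a sink $v$, the piece $\rho-v$ results from removing $v$ and then, repeatedly, the nodes of $A$ that have no child left. Its boundary is contained in $T$.

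Take the edges of $G$ within $DA$ that start in $A$, and ignore their direction. The connected components of the resulting graph on $DA$ are the *components* of $\rho$. A union of components is a *part*. Every part is a piece with boundary in $DT$. A piece with exactly one component is *connected*.

A set $S\subseteq O$ is *closed* if $an(S)\cap C\subseteq S$. It then defines the piece $[S]=(S,an(S)-S)$, which has empty boundary. The *reachable* pieces are those obtained from the pieces $[S]$ by repeatedly taking parts and removing complete sinks.

**Factorization.** A *system* assigns to each reachable piece $\rho$ a real function $f_\rho$ on its cells such that, for all arguments,

- (F1) $f_\rho=\prod_\sigma f_\sigma$, where $\sigma$ ranges over the components of $\rho$;
- (F2) $\sum_{x_v}f_\rho=f_{\rho-v}$ for every complete sink $v$ of $\rho$.

It is a system *for* $Q$ if, in addition,

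- (F3) $f_{[S]}(x_S)=Q(x_S)$ for every closed $S$.

Let $\mathcal N(G,C)$ be the set of distributions that have a system.

For a masked network and a cell $x$ of $\rho=(D,A)$, put $s_{DT}=x$ and

$$\pi_\rho(x)=\sum_{s_A}\ \prod_{v\in DA}p_v(s_v\mid s_{pa(v)}),$$

where the sum runs over all states of $A$. This is the probability that $D$ takes the values $x_D$ when $T$ is held at $x_T$.

These functions form a system for the distribution of the network. For (F1), each factor involves summation variables from its own component only. For (F2), a complete sink occurs in a single factor and has no hidden states, so this factor sums to one. The factors of the removed nodes of $A$ then sum to one in turn. For (F3), $an(S)$ contains the parents of all its nodes. Thus $\mathcal M(G,C)\subseteq\mathcal N(G,C)$.

**Parameters.** Fix a reference value $0\in val(v)$ for each $v\in C$. A *free cell* is a pair $g=(\rho,x)$, where $\rho$ is reachable and connected, $x$ is a cell of $\rho$, and $x_v\ne0$ for every complete sink $v$. Let $\Gamma$ be the set of free cells. For a system $f$, let $\theta(f)\in\mathbb R^\Gamma$ list its values on free cells. For complete data, these are the parameters of Evans and Richardson (2019).

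**Lemma 2** *There are polynomials $\Psi_{\rho,x}$ such that $f_\rho(x)=\Psi_{\rho,x}(\theta(f))$ for every system $f$. There is a polynomial map $\Psi$ such that $Q=\Psi(\theta(f))$ whenever $f$ is a system for $Q$.*

**Proof** Use induction on $|DA|$, and then on the number of complete sinks with value $0$. For a free cell, take the corresponding coordinate. If $\rho$ is not connected, apply (F1). Otherwise some complete sink $v$ has value $0$, and we solve (F2) for $f_\rho(x)$.

For the second claim, apply (F3). Every cell probability is a sum of probabilities of cells over a closed set, obtained by adding the complete ancestors. ∎

**Lemma 3** *A positive distribution $Q$ has at most one system. Each value of the system is given by a fixed expression built from the probabilities of $Q$ by sums, products and quotients.*

**Proof** The *prefix* $\rho_i$ of $\rho=(D,A)$ keeps the nodes $v\le i$ of $D$, together with the nodes of $A$ that reach one of them by a directed path through $A$. So $\rho_0$ is empty and $\rho_{|V|}=\rho$. We show, by induction on the generation of reachable pieces, that all their prefixes are reachable and have such expressions. In particular, the corresponding functions are positive.

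If $S$ is closed, so is $S_{\le i}$, and $[S]_i=[S_{\le i}]$. Hence (F3) applies.

If $v$ is a complete sink of $\rho$, then $(\rho-v)_i$ equals $\rho_i$ for $i<v$, and $\rho_i-v$ for $i\ge v$. Hence (F2) applies.

Finally, let $\sigma=(D',A')$ be a part of $\rho$, with complementary part $\tau$. Then $\sigma_j$ and $\tau_j$ are complementary parts of $\rho_j$. By (F1), $f_{\rho_j}=f_{\sigma_j}f_{\tau_j}$, so neither factor vanishes. We have $\tau_j=\tau_{j-1}$ for $j\in D'$, and $\sigma_j=\sigma_{j-1}$ otherwise. Therefore

$$f_{\sigma_i}=\prod_{j\in D',\,j\le i}f_{\rho_j}/f_{\rho_{j-1}}.$$

Arguments that occur only on the right can be fixed at any proper values. ∎

Substituting these expressions into (F1)–(F3) and clearing denominators gives a finite list of polynomial equations. We call them the *factorization equations*. A positive distribution satisfies them exactly when it belongs to $\mathcal N(G,C)$.

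**Completeness.** It remains to show that the free parameters vary independently over masked networks. Like Evans (2018), we perturb a product distribution. Here the perturbations are carried by random signs, which are forwarded through missing values.

For a free cell $g=((D_g,A_g),x)$ and $v\in D_g$, let $A_g(v)$ consist of the nodes of $A_g$ that reach $v$ by a directed path through $A_g$. Let $T_g(v)=pa(A_g(v)\cup\{v\})-A_g$. The sets $A_g(v)$ cover $A_g$. The union of the sets $T_g(v)$ consists of the boundary and the non-sinks of $D_g$.

Call $v,w\in D_g$ *linked* if $A_g(v)\cap A_g(w)\neq\emptyset$. Both ends of any edge within $D_gA_g$ that starts in $A_g$ lie in a common set $A_g(v)\cup\{v\}$. Since the piece is connected, the links connect $D_g$.

**Lemma 4** *Let $Q_0$ be a positive product distribution. There are masked networks with fixed state spaces, indexed by $t$ near $0$ in $\mathbb R^\Gamma$, whose systems $\pi^t$ have the following properties. The network for $t=0$ has distribution $Q_0$, and $t\mapsto\theta(\pi^t)$ is polynomial with invertible Jacobian at $0$.*

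**Proof** For each free cell $g=(\rho,x)$, choose a spanning tree of links on $D_g$. For each tree edge $\{v,w\}$, choose a node in $A_g(v)\cap A_g(w)$ and let it draw a uniform random sign. All signs, for all $g$, are independent. For $v\in D_g$ and a record $y$, define the following.

- $\xi_{g,v}$ is the product of the signs of the tree edges at $v$.
- $J_{g,v}(y)$ is $1$ if $y$ equals $\mu$ on $A_g(v)$ and equals $x$ on $T_g(v)$, and is $0$ otherwise.
- $\bar x_v$ is $\mu$ if $v\notin C$. If $v\in C$, it is $0$ when $x_v\neq0$, and any other value when $x_v=0$.
- $\Delta_{g,v}(y_v)=\mathbf 1[y_v=x_v]-\mathbf 1[y_v=\bar x_v]$.
- The reals $c_{g,v}$ satisfy $|c_{g,v}|=|t_g|^{1/|D_g|}$ and $\prod_{v\in D_g}c_{g,v}=t_g$.

In topological order, node $v$ draws its entry $y_v$ with probability

$$Q_0(y_v)+\sum_{g:\,v\in D_g}c_{g,v}\,\xi_{g,v}\,J_{g,v}(y)\,\Delta_{g,v}(y_v).\tag{3}$$

For small $t$, this is a probability distribution on $dom(v)$.

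The process is a masked network. If $y_v$ is proper, it is the state of $v$. If $y_v=\mu$, the hidden state stores the signs drawn by $v$ and the states of its parents. To evaluate (3), node $v$ unpacks the states of its parents backwards through $A_g(v)$. If it meets a proper value in $A_g(v)$, then $J_{g,v}=0$. Otherwise it finds the states of $T_g(v)$ and all the signs it needs.

Let $g'=((D',A'),x')$ be a free cell with boundary $T'$. Its parameter is obtained by multiplying (3) over $v\in D'A'$, with $y=x'$ on $D'T'$, averaging over the signs, and summing over $y_{A'}$. No other entries of $y$ matter. Indeed, if $A_g(v)\not\subseteq D'A'$, then $A_g(v)$ meets $T'$ and $J_{g,v}=0$.

Expand the product. In each term, let $U_g$ be the set of nodes that contribute their $g$-summand. If an edge of the tree of $g$ has exactly one end in $U_g$, its sign occurs once and the term averages to zero. So only terms in which each $U_g$ is $\emptyset$ or $D_g$ survive, and the parameter is a polynomial in $t$.

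Its derivative in $t_g$ at $0$ vanishes unless $D_g\subseteq D'A'$. In that case it equals

$$\sum_{y_{A'}}\ \prod_{v\in D_g}J_{g,v}(y)\Delta_{g,v}(y_v)\prod_{v\in D'A'-D_g}Q_0(y_v).$$

If this is nonzero, then $A_g\subseteq A'$ and $D_gA_g\subseteq D'A'$.

Suppose both inclusions are equalities, so that the two pieces coincide. The factors $J$ force $y=\mu$ on $A'$, and force $x'=x$ on the boundary and the non-sinks. At a sink we have $x'_v\ne\bar x_v$, because both cells are free. So the factors $\Delta$ force $x'_v=x_v$. Thus $g'=g$, and the derivative is $\prod_{u\in A_g}Q_0(y_u=\mu)>0$.

Ordering $\Gamma$ by $|D_gA_g|+|A_g|$ therefore makes the Jacobian triangular with a positive diagonal. ∎

**Theorem 5** *Let $G$ be a DAG and $C$ a set of complete variables. Write $\mathcal M=\mathcal M(G,C)$ and $\mathcal N=\mathcal N(G,C)$.*

1. *$\mathcal M$ and $\mathcal N$ have the same equality constraints. A positive distribution satisfies all of them if and only if it belongs to $\mathcal N$.*
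2. *The positive members of $\mathcal N$ form a smooth manifold of dimension $|\Gamma|$.*
3. *$\mathcal M$ and $\mathcal N$ coincide in a neighborhood of every positive product distribution.*
4. *Fix sufficiently large sets of hidden states for the variables outside $C$. For Lebesgue-almost every choice of kernels, $\mathcal M$ and $\mathcal N$ coincide in a neighborhood of the resulting distribution.*

**Proof** Let $Q_0$ be a positive product distribution. By Lemma 4 and the inverse function theorem, the parameters of masked networks fill an open neighborhood $U$ of $\theta(\pi^0)$. We shrink $U$ so that all members of $\Psi(U)\subseteq\mathcal M$ are positive.

(1) A polynomial that vanishes on $\Psi(U)$ vanishes on $\Psi(\mathbb R^\Gamma)$, which contains $\mathcal N$ by Lemma 2. Since $\mathcal M\subseteq\mathcal N$, the first claim follows. The factorization equations hold on $\Psi(U)$, so they are among these constraints. This gives the second claim.

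(2) The polynomials of Lemma 2 satisfy (F1)–(F3) on $U$, hence on all of $\mathbb R^\Gamma$. In particular, $\Psi(\theta)$ always has total mass one. So $\Psi$ maps the open set $\{\theta:\Psi(\theta)>0\}$ onto the positive members of $\mathcal N$. Lemma 3 provides a left inverse that is smooth on all positive distributions. Hence this map is an embedding.

(3) If $Q\in\mathcal N$ is close to $Q_0$, its parameters lie in $U$, by continuity of that inverse. Hence $Q\in\Psi(U)\subseteq\mathcal M$.

(4) Take at least as many hidden states as in Lemma 4. The map from kernels to parameters is polynomial, and its image contains $U$. By Sard's theorem, it has rank $|\Gamma|$ somewhere, and therefore almost everywhere. At strictly positive kernels where it has this rank, its image contains a neighborhood of the parameter vector. Now argue as in (3). ∎

For $C=O$, conditions (F1)–(F3) describe the nested Markov model, and we recover the theorem of Evans (2018).

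In our example, $(\mathsf{bd},\mathsf u)$ is a component of $[\mathsf{abcd}]$ with boundary $\mathsf{ac}$. If $\mathsf b$ is complete, we can remove it and reach $(\mathsf d,\mathsf u)$, whose boundary is $\mathsf c$. So (2) holds on proper values even when all other variables have missing entries. For $C=\{\mathsf b\}$ there are 37 free cells, while $I(\mathsf a,\mathsf c\mid\mathsf b)$ alone leaves 45 dimensions. For $C=\{\mathsf a,\mathsf c,\mathsf d\}$ both numbers are 21. Missing values in the single column $\mathsf b$ remove the Verma constraint.

## 4 Characterization by Conditional Independence

From now on $C=\emptyset$, which is the setting of Link (2013). We write $\mathcal M(G)$ and $\mathcal N(G)$. Every $S\subseteq O$ is closed, and (F2) is vacuous.

**Blocks.** If $(D,A)$ is a component of $[S]$ with boundary $T$, we call $B=DT\subseteq S$ a *block* of $S$. By the definition of a component,

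$$\text{children of }A\text{ within }an(S)\text{ lie in }DA,\qquad pa(DA)\subseteq AB.\tag{4}$$

It follows that $(D,A)$ is also a component of $[B]$. It is the component that contains the last node of $B$, since every node of $T$ has a descendant in $D$. So $B$ determines $(D,A)$, and we identify free cells with cells over blocks.

A distribution $Q$ thus belongs to $\mathcal N(G)$ exactly when there are reals $\theta(x_B)$ such that, for all cells $x_S$,

$$Q(x_S)=\prod_{B\text{ block of }S}\theta(x_B).\tag{5}$$

**Lemma 6** *Every $Q\in\mathcal I(G)$ satisfies (5), with $\theta(x_B)=0$ if $Q(x_B)=0$, and otherwise*

$$\theta(x_B)=\prod_{v\in D}Q(x_v\mid x_{B_{<v}})\in[\,Q(x_B),1\,].$$

*Two members of $\mathcal I(G)$ that give the same probability to every free cell are equal.*

**Proof** Let $(D,A)$ be a component of $[S]$ with block $B$, and let $v\in D$. Consider the moral graph of $an(S_{\le v})$. All its nodes are at most $v$, so $v$ has no children there. Let $W$ consist of $v$ and the nodes of $A$ in this graph. By (4), all parents, children and co-parents of nodes of $W$ lie in $AB$, hence in $W\cup B_{<v}$. So $B_{<v}$ d-separates $v$ from $S_{<v}-B$.

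If $Q(x_B)=0$ for some block, both sides of (5) vanish. Otherwise (1) gives

$$Q(x_{S_{\le v}})=Q(x_{S_{<v}})\,Q(x_v\mid x_{B_{<v}})$$

for every $v\in S$, and (5) follows by induction on $v$. The bounds on $\theta(x_B)$ hold because its factors are among those of the chain rule for $Q(x_B)$.

The last claim follows by induction on $|S|$. If $S$ is not itself a block, then (5) expresses $Q(x_S)$ through probabilities of cells over strict subsets of $S$. ∎

**Theorem 7** *Let no variable be declared complete. Then $\mathcal N(G)=\mathcal I(G)$. A distribution, positive or not, satisfies all equality constraints of $\mathcal M(G)$ if and only if it belongs to $\mathcal I(G)$.*

**Proof** Lemma 6 gives $\mathcal I(G)\subseteq\mathcal N(G)$. By Theorem 5, members of $\mathcal N(G)$ satisfy all equality constraints of $\mathcal M(G)$. By Lemma 1, these include the equations (1) that define $\mathcal I(G)$. ∎

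In our example, every nonempty subset of $\mathsf{abcd}$ except $\mathsf{abc}$ is a block. This gives 72 free cells in a simplex of dimension 80. The remaining eight dimensions are accounted for by $I(\mathsf a,\mathsf c\mid\mathsf b)$.

## 5 Characterization up to Thinning

We turn to inequalities. For $0<\eta\le1$, the *thinning* $Q^\eta$ draws a record from $Q$ and retains each entry independently with probability $\eta$. The other entries become $\mu$. Thus $Q^\eta(x_S)=\eta^{|S|}Q(x_S)$.

Our construction borrows an idea from the detection loophole in Bell experiments (Pearle 1970; Massar and Pironio 2003): a hidden cause guesses the context, and no value is reported when the guess is wrong. We extend it to arbitrary DAGs, and use a fixed point argument to match the target exactly, including its zeros.

Let $n=|O|\ge1$, and let $K\ge2^n$ be the number of records, which is also the number of cells. Choose $\alpha,\beta\ge1$ such that every observable variable has at most $\alpha$ strict ancestors, and every variable is a strict ancestor of at most $\beta$ observable ones.

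**Theorem 8** *Let no variable be declared complete. Let $Q$ be a distribution whose smallest nonzero record probability is $q$. The following are equivalent.*

1. *$Q\in\mathcal I(G)$.*
2. *$Q^\eta\in\mathcal M(G)$ for some $\eta\in(0,1]$.*
3. *$Q^\eta\in\mathcal M(G)$ for all $0<\eta\le(q/K^6)^{\alpha\beta+1}$.*

**Proof** Clearly (3) implies (2). If (2) holds, then $Q^\eta$ has a product form (5). Dividing each $\theta(x_B)$ by $\eta^{|D|}$ gives a product form for $Q$, and Theorem 7 yields (1).

Now assume (1). Put $\delta=q/K^6$ and $\varepsilon=\delta^\beta$, and let $\eta\le\delta^{\alpha\beta+1}$. Take $\theta$ from Lemma 6. Let $\Gamma_+$ be the set of free cells with positive probability under $Q$, so that $q\le\theta(g)\le1$ on $\Gamma_+$. We write $B_g$ for the block of a free cell $g$. For $u\in A_g$, put

$$k_g(u)=|\{v\in D_g:u\in A_g(v)\}|\in[1,\beta].$$

*The network.* Let $\lambda_g\in(0,2]$ be weights for $g\in\Gamma_+$, to be chosen later. Independently, each node draws at most one *role* from $\Gamma_+$. A node of $A_g$ draws $g$ with probability $\varepsilon$. A node $v\in D_g$ draws $g$ with probability

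$$\eta\,\lambda_g^{1/|D_g|}\prod_{u\in A_g(v)}\varepsilon^{-1/k_g(u)}\ \le\ 2\eta\varepsilon^{-\alpha}\ \le\ 2\delta.$$

No other node draws $g$. At each node, these probabilities sum to at most $2K\delta\le1$.

The hidden states are $\bot$ and one token for each $g\in\Gamma_+$. A node is *$g$-ready* if it lies in $A_g$ and holds the token of $g$, or lies in $B_g$ and holds the proper value that $g$ assigns to it. A node with role $g$ whose parents are all $g$-ready takes the state that makes it $g$-ready. In all other cases a node takes the state $\bot$. This is a masked network on $G$. Let $P$ be its distribution.

*Exact patterns.* For free cells $g$ and $h$, write $g\preceq h$ if $D_g\subseteq D_h$, $A_g\subseteq A_h$, $B_g\subseteq B_h$, and the two cells agree on $B_g$. By (4), we then have $A_g(v)=A_h(v)$ for all $v\in D_g$.

Let $E(x_S)$ be the event that $S$ takes the values $x_S$ and all nodes of $an(S)-S$ are hidden. Each component of $[S]$ inherits a free cell $g$ from $x_S$. We claim that $E(x_S)$ occurs if and only if, for each such $g$, all nodes of $D_gA_g$ draw a common role $h\succeq g$.

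Given such roles, induction along the topological order shows that each node of $an(S)$ becomes ready for its role. So $E(x_S)$ occurs.

Conversely, suppose $E(x_S)$ occurs, and call a node *active* if its state is not $\bot$. The nodes of $S$ are active. A hidden parent of an active node with role $h$ holds the token of $h$, so it is itself active with role $h$. Hence all of $an(S)$ is active, and each component has a common role $h$. Its hidden nodes lie in $A_h$, and its other nodes lie in $D_h$ and carry the values of $h$. Its boundary nodes are $h$-ready and have proper values, so they lie in $B_h$ and agree with $h$. Thus $g\preceq h$, which proves the claim.

Components use disjoint sets of nodes, and different roles exclude each other. Therefore $\Pr E(x_S)=\eta^{|S|}\prod_gF(g)$, where $g$ ranges over the components and

$$F(g)=\sum_{h\in\Gamma_+,\ h\succeq g}\lambda_h^{|D_g|/|D_h|}\prod_{u\in A_g}\varepsilon^{1-k_g(u)/k_h(u)}.$$

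*Estimates.* If $g\notin\Gamma_+$, the sum is empty, because a cell of probability zero has no extension of positive probability. If $g\in\Gamma_+$, the term $h=g$ equals $\lambda_g$.

In any other term, $D_g\subsetneq D_h$. Since the links connect $D_h$, some node of $D_g$ is linked in $h$ to a node outside $D_g$. So $k_g(u)<k_h(u)$ for some $u\in A_g$, and the exponent at $u$ is at least $1/\beta$. All exponents are nonnegative, so the term is at most $2\delta$. Hence

$$\lambda_g\le F(g)\le\lambda_g+2K\delta\le3\qquad(g\in\Gamma_+).\tag{6}$$

The event that $S$ takes the values $x_S$ is the disjoint union of the events $E(x'_{S'})$, over all extensions $x'_{S'}$ of $x_S$ with $S'\subseteq an(S)$. If $Q(x_S)=0$, then by (5) every extension has a component outside $\Gamma_+$, and so $P(x_S)=0$. In general, each strict extension carries an extra factor $\eta$. Thus

$$P(x_S)=\eta^{|S|}\Big(\prod_gF(g)+r\Big),\qquad0\le r\le\eta K3^n.\tag{7}$$

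*The weights.* For $g\in\Gamma_+$, let $i(g)\in\{1,\dots,n\}$ be the position within $O$ of the last node of $B_g$. Put $\lambda_g=\theta(g)\exp(z_g)$, where $z$ ranges over the box

$$|z_g|\le2^{\,i(g)-1-n}\qquad(g\in\Gamma_+).$$

Then $\theta(g)/2\le\lambda_g\le2$.

Fix $g\in\Gamma_+$ with cell $x_B$. One component of $[B]$ carries $g$ itself. Let $g'$ range over the free cells of the other components. They belong to $\Gamma_+$, and their positions $i(g')$ are distinct and smaller than $i(g)$. By (5) and (7),

$$\log\frac{P(x_B)}{Q^\eta(x_B)}=z_g+\sum_{g'}z_{g'}+e_g(z),\tag{8}$$

where $e_g$ is continuous.

By (6), replacing one $F$ with the corresponding $\lambda$ changes the logarithm by at most $4K\delta/q$. The product of the $F$'s is at least $2^{-n}q$, so dropping $r$ changes it by at most $\eta K6^n/q$. Since $\eta\le\delta$ and $K\ge2^n$,

$$0\le e_g(z)\le(4n+6^n)/K^5\le2^{-n}.$$

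Consider the continuous map with coordinates $-\sum_{g'}z_{g'}-e_g(z)$. Its $g$-th coordinate has absolute value at most

$$\sum_{j=1}^{i(g)-1}2^{\,j-1-n}+2^{-n}=2^{\,i(g)-1-n}.$$

So it maps the box into itself, and it has a fixed point by Brouwer's theorem. At this point (8) vanishes for every $g\in\Gamma_+$. On the other free cells, both $P$ and $Q^\eta$ vanish.

Finally, $P\in\mathcal I(G)$ by Lemma 1, and $Q^\eta\in\mathcal I(G)$ because it inherits a product form from $Q$. Lemma 6 gives $P=Q^\eta$. ∎

In our example, let $\mathsf a,\mathsf b,\mathsf c$ be independent fair coins, and let $\mathsf d=\mathsf a$. This satisfies $I(\mathsf a,\mathsf c\mid\mathsf b)$ and violates (2), so complete data refute the graph. After enough entries are deleted completely at random, a masked network on the same graph reproduces the data exactly.

Theorem 8 also applies to quantum and more general physical networks, since their distributions obey d-separation (Henson, Lal, and Pusey 2014).

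**Equivalences.** The consequence for structure learning is as follows.

**Corollary 9** *Let $G$ and $G'$ be DAGs with the same observable variables and domains, and let no variable be declared complete. The following are equivalent.*

1. *$G$ and $G'$ have the same d-separations within $O$.*
2. *$\mathcal M(G)$ and $\mathcal M(G')$ have the same equality constraints.*
3. *The two models coincide near every positive product distribution.*
4. *Every member of either model has a thinning in the other.*

**Proof** If (1) holds, then $\mathcal I(G)=\mathcal I(G')$. So (3) follows from Theorems 5 and 7, and (4) follows from Lemma 1 and Theorem 8.

The proof of Theorem 5 shows that the equality constraints of a model are determined near any positive product distribution. So (3) implies (2). By Theorem 8, (4) gives $\mathcal M(G)\subseteq\mathcal I(G')$ and $\mathcal M(G')\subseteq\mathcal I(G)$, and Theorem 7 then gives (2).

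Suppose (1) fails, say $X$ d-separates $Y$ from $Z$ in $G'$ but not in $G$. By completeness of d-separation for binary networks (Meek 1995), some binary network on $G$ makes $Y$ and $Z$ dependent given some state $x$ of $X$. For each observable variable, declare one state proper and the other hidden, so that $x$ is proper. The record still determines the states of $O$. Hence the resulting member of $\mathcal M(G)$ violates $I(Y,Z\mid X)$, and (2) fails. ∎

## 6 Quantitative Characterization

The retention rate in Theorem 8 is exponentially small. This cannot be avoided, even when degrees and domains are bounded.

For $n=3k$, let $G_n$ have observable nodes $v_1,\dots,v_n$, latent nodes $u_1,\dots,u_{n-1}$, and edges $v_i\leftarrow u_i\to v_{i+1}$. The proper values of $v_i$ are the pairs $(s_i,b_i)\in\{\pm1\}\times\{0,1\}$. Let $Q_n$ be uniform on the records in which no $v_i$ is missing and

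$$\prod_{i=1}^ns_i=(-1)^{\sum_{i=1}^kb_i\,b_{2k+i}}.$$

**Theorem 10** *We have $Q_n\in\mathcal I(G_n)$. The thinning $Q_n^\eta$ belongs to $\mathcal M(G_n)$ if $\eta\le2^{-80n}$, and does not belong to it if $\eta>2^{-(n-3)/18}$.*

**Proof** Any $n-1$ observable variables are mutually independent under $Q_n$. So only statements with $XYZ=O$ and nonempty $Y,Z$ need attention. For these, some node of $Y$ and some node of $Z$ have only observable nodes from $X$ between them. The path joining them is open, so there is no d-separation. Hence $Q_n\in\mathcal I(G_n)$. Theorem 8, with $\alpha=\beta=2$, $q=2\cdot4^{-n}$ and $K=5^n$, gives the sufficient rate.

For the converse, fix $a,a'\in\{0,1\}^k$. Let $\phi_i=0$ if $v_i$ is missing. Otherwise let

$$\phi_i=\begin{cases}s_i\,\mathbf 1[b_i=a_i]&i\le k,\\ s_i&k<i\le2k,\\ s_i\,\mathbf 1[b_i=a'_{i-2k}]&i>2k.\end{cases}$$

Under $Q_n^\eta$,

$$H(a,a'):=\mathbb E[\phi_1\cdots\phi_n]=\eta^n4^{-k}(-1)^{a\cdot a'}.$$

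This is a multiple of a Hadamard matrix of order $m=2^k$. All its singular values equal $\eta^n2^{-3k/2}$.

Suppose a masked network has distribution $Q_n^\eta$. Let $w_j$ be the distribution of the state of $u_j$, restricted to its support. Conditioning on $u_k,\dots,u_{2k}$ gives $H=LW_{k+1}\cdots W_{2k}R$, where

$$\begin{aligned}L(a,u)&=\sqrt{w_k(u)}\ \mathbb E[\phi_1\cdots\phi_k\mid u_k=u],\\ W_j(u,u')&=\sqrt{w_{j-1}(u)w_j(u')}\ \mathbb E[\phi_j\mid u_{j-1}=u,\,u_j=u'],\\ R(u,a')&=\sqrt{w_{2k}(u)}\ \mathbb E[\phi_{2k+1}\cdots\phi_n\mid u_{2k}=u].\end{aligned}$$

Each of these $k+2$ matrices has Frobenius norm at most one. For $W_j$ this follows from $|\phi_j|\le1$. For $L$ it follows from $\sum_a|\phi_1\cdots\phi_k|\le1$, and $R$ is symmetric.

By the inequality of arithmetic and geometric means, the product of the $m$ largest singular values of each factor, padded with zeros if necessary, is at most $m^{-m/2}$. This product is the operator norm of the $m$-th exterior power, so it is submultiplicative. Taking $m$-th roots gives

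$$\eta^{3k}2^{-3k/2}\le2^{-k(k+2)/2}.$$

Hence $\eta\le2^{-(k-1)/6}=2^{-(n-3)/18}$. ∎

Thus no fixed positive retention rate removes all inequalities from all networks.

## 7 Conclusion and Future Work

We characterized the equality constraints of discrete Bayesian networks whose missing values may conceal arbitrary states, for every choice of complete variables. With all observable variables complete, the answer is the nested Markov model. With none complete, it is d-separation under uncertainty, which then also characterizes the model itself up to thinning. Link's statements therefore express all equality constraints of such a network, although they violate some graph separation axioms.

Our completeness proofs use the freedom to choose hidden states. If a missing value can only conceal one of the proper values, further constraints may hold, and we have not determined them. Nor do we treat graphs in which missingness indicators have their own parents and children. It also remains to find the best retention rate for a given graph, and to develop structure learning that uses the Verma constraints retained by complete variables.
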